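# The Simulation Cost of Approximate Bayesian Forecasting in Gaussian Linear Models with Many Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate Bayesian forecasting (ABF) averages a conditional predictive over a posterior obtained by approximate Bayesian computation (ABC). It can be accurate even when that posterior is poor, which suggests that a few summaries, chosen for forecasting, should make it cheap. We show that this fails in Gaussian linear time series with $p$ coefficients, known noise variance and a dense shrinkage prior, including an autoregression of order $p$. Let $N$ be the number of prior simulations per accepted draw. There are four findings. i) With a fixed number of summaries compared in Euclidean distance, however they are chosen, ABF is asymptotically the same as accepting every draw when $\log N=o(\sqrt p)$, and its intervals are asymptotically no shorter when $\log N=o(p)$. For long series it can merge with the exact predictive if and only if $(\log N)/p\to\infty$. ii) In a predictive regression with long series, recovering the point forecast by exact matching of summaries has optimal geometric mean cost $\exp\{(1+o(1))\sqrt{2p/\pi}\}$. iii) Large summaries can be exponentially cheaper than small ones. For long series, any fixed accuracy is attainable with $N$ bounded in $p$, using $O(p^2)$ summaries and Euclidean distance, or $O(p)$ summaries and a maximum of four Euclidean distances. The latter order is optimal. iv) For long series, one summary and bounded $N$ suffice if the accepted pseudo-data are instead simulated forward.

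*MSC2020 Subject Classification*: 62F15, 62M20, 62E17

## 1 Introduction

ABC draws parameters from the prior, simulates pseudo-data, and keeps the draws whose summaries resemble the observed ones. Frazier, Maneesoonthorn, Martin and McCabe (2019), hereafter FMMM, obtain forecasts by inserting each retained parameter into the predictive conditioned on the *observed* series. They show that the result merges with the exact Bayesian predictive when both posteriors are consistent. In their experiments the two predictives are close even when the posteriors are far apart. They propose choosing summaries by forecast performance, and they find that conditioning on the observed state works better than simulating the state forward.

Later work develops these proposals. Weerasinghe et al. (2025) build summaries from scoring rules, and Wang and Nott (2026) tune the distance for predictive performance. Järvenpää and Corander (2023) study forward simulation, for which the ideal summary is predictively sufficient. They expect ABF to be the more accurate method when it is available.

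Existing cost analyses mostly concern inference. For a given summary, they show the cost growing with its dimension (Blum, 2010; Barber et al., 2015) or with the sample size (Frazier et al., 2018). Bansal et al. (2026) bound the information that any summary needs in order to preserve the posterior. Such bounds do not settle the cost of forecasting, because a forecast may be essentially one number even when the posterior is high dimensional.

We ask how far the FMMM merging result can be improved by the best choice of summaries. There are four questions. i) How many simulations does ABF need when the summaries are few? ii) Is a point forecast cheaper than a density forecast? iii) Can additional summaries replace simulations? iv) Is the cost due to the forecasting problem, or to conditioning on the observed state? We answer them for Gaussian linear models with known noise variance and dense shrinkage priors, as the number of coefficients grows. The lower bounds hold at every sample size. The constructions take the sample size large relative to the dimension. We know of no earlier lower bound of this kind for ABF.

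The closest mathematical work concerns the communication complexity of the gap-Hamming problem. Chakrabarti and Regev (2012) show that most projections of a large subset of Gaussian space resemble mixtures of translated normals. They also note that sets of measure $e^{-\Theta(\sqrt p)}$ can shift an inner product. These are the phenomena behind our two thresholds, and our use of several nearly orthogonal vectors is related to the proofs of Vidick (2012) and Sherstov (2012). Lemma 3 is a version of the projection theorem of Sudakov (1978) and Diaconis and Freedman (1984). Lemma 1 follows the link between VC dimension and one-way communication in Kremer et al. (1999). We prove the versions we need, in which the state and the parameter may be dependent.

Section 2 describes the algorithms and models. Section 3 treats few summaries, Section 4 treats many summaries and forward simulation, and Section 5 concludes. Proofs are in the Appendix.

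## 2 ABF: Algorithms and Models

### 2.1 Acceptance Rules and Their Cost

Let $\mathbf y$ be an observed series of length $T$, generated at $\theta_0$. A simulation draws $\theta$ from the prior and pseudo-data $\mathbf z$ from the model. Write $\nu$ for the marginal law of $\mathbf z$. An *acceptance rule* retains the draw with probability $a_{\mathbf y}(\mathbf z)$, a jointly measurable function. Its acceptance rate is
$$\alpha(\mathbf y)=\int a_{\mathbf y}\,d\nu .$$
A budget of $N$ simulations per accepted draw means $\alpha(\mathbf y)\ge1/N$.

The basic rule, Algorithm 1 of FMMM, uses a summary $\eta$ with values in $\mathbb R^k$ and accepts when
$$\|\eta(\mathbf y)-\eta(\mathbf z)\|\le\varepsilon. \tag{1}$$
The norm is Euclidean, and $\eta$ may be any measurable map.

To cover variants of (1), say that a rule has *complexity* $V\ge1$ if all the sets
$$\{\mathbf z:a_{\mathbf y}(\mathbf z)>t\},\qquad 0<t<1,$$
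as $\mathbf y$ varies, belong to one class of Vapnik–Chervonenkis (VC) dimension at most $V$. Euclidean balls in $\mathbb R^k$ have VC dimension $k+1$. Hence $V=k+1$ whenever $a_{\mathbf y}$ is a nonincreasing function of the distance in (1), even if that function depends on $\mathbf y$.

This includes kernel acceptance and the nearest-neighbour algorithm used by FMMM. For the latter, $a_{\mathbf y}(\mathbf z)$ is the probability of retention after averaging over the other simulations, and $\alpha(\mathbf y)$ is the retained fraction. Learning a weight matrix for the distance from $\mathbf y$ gives $V=O(k^2)$. Using the maximum of four Euclidean distances between subvectors gives $V=O(k)$, by Sauer's lemma.

### 2.2 Gaussian Linear Forecasts

Let $\beta=\beta(\theta)\in\mathbb R^p$ be a coefficient vector with prior law $\Pi$, and let $x=x(\mathbf y)\in\mathbb R^p$ be the current state.

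**Assumption 1.** There are constants $\sigma>0$ and $K\ge1$, independent of $p$ and $T$, such that:

1. Given $\theta$ and $\mathbf y$, the next observation $Y_{T+1}$ has law $\mathcal N(\beta'x,\sigma^2)$.
2. Given $\theta$, the state $x$ has law $\mathcal N(0,\Gamma_\theta)$, where $K^{-1}I\preceq\Gamma_\theta\preceq KI$.
3. $\Pi$ has mean zero and a density bounded by $(Kp)^{p/2}$. Every 1-Lipschitz $f$ satisfies $\Pi(|f-\int f\,d\Pi|>t)\le2e^{-pt^2/K}$ for all $t>0$.

Part 3 is what we mean by a dense shrinkage prior: the coefficients are of size $p^{-1/2}$, and their total effect is of order one. The constructions also use the following condition.

**Assumption 2.** For each $p$, the joint law of $(\theta,x)$ does not depend on $T$, and there is an estimator $\hat\beta(\mathbf y)$ that converges to $\beta$ in probability as $T\to\infty$.

Appendix A.6 verifies both assumptions in two examples. In each, the $e_t$ are independent standard normals.

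**Example 1 (predictive regression).** We observe $(Y_t,X_t)$, where the $X_t$ are independent $\mathcal N(0,I_p)$ vectors, independent of the errors, and $Y_{t+1}=\beta'X_t+\sigma e_{t+1}$. The prior is $\mathcal N(0,I_p/p)$, and $x=X_T$.

**Example 2 (autoregression).** The series is stationary, with $y_t=\sum_{j=1}^p\beta_jy_{t-j}+\sigma e_t$ and $T\ge p$. The prior is $\mathcal N(0,I_p/p)$ conditioned on $\sup_\omega|\sum_j\beta_je^{ij\omega}|\le1/2$. The state consists of the last $p$ observations.

For a probability measure $Q$ on $\mathbb R^p$, put
$$G_{Q,x}=\int\mathcal N(b'x,\sigma^2)\,Q(db).$$
Let $Q_{\mathbf y}$ be the law of an accepted coefficient vector. The ABF predictive is $G_{\mathbf y}=G_{Q_{\mathbf y},x}$. The exact predictive $P_{\mathbf y}$ uses the exact posterior in place of $Q_{\mathbf y}$. The true predictive is
$$F_{\mathbf y}=\mathcal N(\mu,\sigma^2),\qquad\mu=\beta(\theta_0)'x.$$

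Write $\rho_{TV}$ for total variation distance. Positive constants $c,C$ depend only on $K$ and $\sigma$, and may change between occurrences. A statement holds *for long series* if it holds whenever $T\ge T_0(p)$, for a suitable function $T_0$, with $\theta_0$ drawn from the prior. Under both assumptions, $\rho_{TV}\{P_{\mathbf y},F_{\mathbf y}\}\to0$ in probability for long series (Lemma 5).

## 3 Accuracy of ABF with Few Summaries

### 3.1 Limits to Merging

Define
$$\tau=\int\|\Gamma_{\theta_0}^{1/2}b\|\,\Pi(db),\qquad v^2=\sigma^2+\tau^2,\qquad\psi(t)=\Pr(|Z|\le t),$$
where $Z$ is standard normal. Lemma 2 gives $c\le\tau\le C$. By Lemma 3, accepting every simulation gives a forecast close to $\mathcal N(0,v^2)$ when $p$ is large. To merge with the truth, ABF must move the centre of this forecast to $\mu$ and reduce its variance to $\sigma^2$.

**Theorem 1.** *Let Assumption 1 hold, let $p,N\ge2$, and take any acceptance rule of complexity $V$. Put $\mathcal A=\{\alpha(\mathbf y)\ge1/N\}$. Parts (i)–(iii) hold uniformly in $\theta_0$ and $T$.*

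*(i) For every $\delta\in(0,1/8]$,*
$$\mathbb E\big[1_{\mathcal A}\,\rho_{TV}\{G_{\mathbf y},\mathcal N(0,v^2)\}\big]\le2\delta+C\sqrt{V/p}\,\log(2N/\delta).$$
*In particular, the left side tends to zero if $V(\log N)^2=o(p)$.*

*(ii) If $p\to\infty$ and $V\log N=o(p)$, then, in probability,*
$$1_{\mathcal A}\sup_{a\in\mathbb R,\ h>0}\big\{G_{\mathbf y}([a-h,a+h])-\psi(h/v)\big\}\to0.$$

*(iii) With probability at least $1-e^{-p}$, either $\mathcal A$ fails or*
$$\rho_{TV}\{G_{\mathbf y},F_{\mathbf y}\}\ge cN^{-CV/p}.$$

*(iv) Suppose the rule is (1), with $k\le\sqrt p$ and a tolerance that does not depend on $\mathbf y$. Draw $\theta_0$ from the prior. For every $T$, with probability at least $1-2/p$, either $\mathcal A$ fails or*
$$\rho_{TV}\{G_{\mathbf y},F_{\mathbf y}\}\ge cN^{-C/p}.$$

The summaries in this theorem may use the likelihood and unlimited computation. In particular, they may include the mean and variance of the exact predictive.

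The obstruction comes from the product $b'x(\mathbf y)$, which combines a simulated coefficient with the observed state. A rule of low complexity and high acceptance rate can produce only a limited number of essentially different ABC posteriors. Each is diffuse, and a typical state projects all of them to diffuse laws.

Monte Carlo error does not help. An average of conditional predictives over the retained draws has conditional expectation $G_{\mathbf y}$. By convexity, its expected distance from $F_{\mathbf y}$ is at least that of $G_{\mathbf y}$.

### 3.2 The Logarithmic Score

The loss in expected log score from reporting $G_{\mathbf y}$ in place of $F_{\mathbf y}$ is $\mathrm{KL}(F_{\mathbf y}\|G_{\mathbf y})$.

**Corollary 1.** *Under the conditions of Theorem 1(ii), on $\mathcal A$,*
$$\mathrm{KL}(F_{\mathbf y}\|G_{\mathbf y})\ge\log\frac v\sigma-\frac{\tau^2}{2v^2}-o_{\mathbb P}(1).$$

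The first two terms together are bounded away from zero. They are the loss from reporting the correct mean with the variance $v^2$ obtained by accepting everything.

### 3.3 Sharpness of the Two Thresholds

A summary with finitely many values can be coded as a scalar and matched exactly, by taking $\varepsilon=0$. Its entropy is
$$H(\eta)=\mathbb E\log\{1/\alpha(\mathbf y)\},$$
so $e^{H(\eta)}$ is the geometric mean cost per accepted draw. Write $\bar g_{\mathbf y}$ for the mean of $G_{\mathbf y}$.

**Theorem 2.** *Let $p\to\infty$, draw $\theta_0$ from the prior, and use exact matching of summaries with finitely many values.*

*(i) Suppose Assumptions 1 and 2 hold and $(\log N)/p\to\infty$. For long series there is a summary such that $\Pr(\mathcal A)\to1$ and $\rho_{TV}\{G_{\mathbf y},P_{\mathbf y}\}\to0$ in probability.*

*(ii) In Example 1, for any sample sizes, $\bar g_{\mathbf y}-\mu\to0$ in probability requires*
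$$\liminf H(\eta)/\sqrt p\ge\sqrt{2/\pi}.$$

*(iii) In Example 1, for long series, there is a summary with $H(\eta)/\sqrt p\to\sqrt{2/\pi}$ such that, in probability,*
$$\bar g_{\mathbf y}-\mu\to0,\qquad\rho_{TV}\{G_{\mathbf y},\mathcal N(\mu,\sigma^2+1)\}\to0.$$
*For this summary, $\Pr(\mathcal A)\to1$ whenever $(\log N)/\sqrt p\to\infty$.*

Theorems 1(iii) and 2(i) give a criterion. Under both assumptions, for long series and a fixed number of summaries in Euclidean distance, merging within budget $N$ is attainable if and only if $(\log N)/p\to\infty$. The summary in Theorem 2(i) simply estimates all of $\beta$. On this scale, choosing summaries for forecasting saves nothing.

In Example 1 we have $\tau\to1$, and with a fixed number of summaries and long series there are three regimes.

| Budget | Limiting ABF predictive |
|---|---|
| $\log N\ll\sqrt p$ | $\mathcal N(0,\sigma^2+1)$, for every summary |
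| $\sqrt p\ll\log N\ll p$ | $\mathcal N(\mu,\sigma^2+1)$ is attainable, and shorter intervals are not |
| $\log N\gg p$ | $\mathcal N(\mu,\sigma^2)$ is attainable |

## 4 Many Summaries and Forward Simulation

By Theorem 1(iii), a small error at a fixed budget requires complexity at least of order $p$. Suitable large summaries do remove the exponential cost.

We also consider *forward simulation*, the ABC-P method of Järvenpää and Corander (2023). It extends each accepted pseudo-series by one step, using the parameter that generated it, and reports the law of that extra observation.

**Theorem 3.** *Let Assumptions 1 and 2 hold. For each $\delta>0$ there are constants $N_\delta$ and $A_\delta$, independent of $p$, with the following property. For all large $p$ and long series, each method below has a summary and a tolerance, fixed before $\mathbf y$ is observed, such that with probability at least $1-\delta$ its acceptance rate is at least $1/N_\delta$ and its predictive is within $\delta$ of $P_{\mathbf y}$ in total variation:*

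*(i) ABF with rule (1) and at most $A_\delta p^2$ summaries;*

*(ii) ABF with at most $A_\delta p$ summaries, compared by the maximum of four Euclidean distances between subvectors;*

*(iii) forward simulation with rule (1) and one summary.*

Compare part (i) with Theorem 1(iv) at a small fixed error. Rule (1) needs $e^{\Omega(p)}$ simulations per accepted draw for every summary of dimension at most $\sqrt p$. It needs only a bounded number for a suitable summary of dimension $O(p^2)$.

Part (iii) is a simple application of predictive sufficiency. Together with Theorem 1, it shows that the exponential cost is caused by conditioning on the observed state. With one summary, forward simulation can therefore be exponentially cheaper than every version of ABF based on (1). This reverses the ranking in FMMM's volatility example. Dependence is essential, since the two methods coincide when the future is independent of the past given $\theta$.

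The last result shows that the requirement $V\log N\gtrsim p$ is sharp, up to a factor $\log p$, at intermediate complexities as well.

**Theorem 4.** *Let Assumptions 1 and 2 hold, and fix $\delta>0$. For all large $p$, long series and every $1\le k\le p$, there is an acceptance rule of complexity $k+1$ such that, with probability at least $1-\delta$,*
$$\alpha(\mathbf y)\ge p^{-Cp/k},\qquad\rho_{TV}\{G_{\mathbf y},P_{\mathbf y}\}\le\delta.$$

This rule is more general than (1). It matches a linear combination of $k$ fixed statistics to a target, and both the coefficients and the target depend on $\mathbf y$. It uses very large integers, and serves only to establish sharpness.

## 5 Discussion

FMMM prove merging in fixed dimension with a growing simulation budget. In the models studied here, no choice of a fixed number of summaries makes that budget subexponential in the number of coefficients. Their observation that forecasting can be easier than inference survives in two precise forms. In the regression example, the point forecast costs only $e^{\Theta(\sqrt p)}$. In all the models, the whole forecast can be obtained to fixed accuracy at bounded cost if the acceptance region adapts to the observed state.

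The results have limits. Cost is measured in prior simulations, so adaptive proposals and regression adjustment are not covered. The constructions assume a consistent estimator of $\beta$, and we have not optimized the sample size they require. For Euclidean distance and a bounded budget, the number of summaries needed lies between orders $p$ and $p^2$. Its exact order remains open.

## Appendix A: Proofs

We use the following standard facts.

* A class of sets of VC dimension at most $V$ has, for every probability measure and $0<u<1$, a $u$-net of at most $(C/u)^{CV}$ of its own members. Distance is the measure of the symmetric difference (Haussler, 1995).
* If $x\sim\mathcal N(0,\Gamma)$ with $\Gamma\preceq KI$, then $\operatorname{Var}f(x)\le K\,\mathbb E\|\nabla f(x)\|^2$. If $f_1,\dots,f_n$ are $L$-Lipschitz, then $\mathbb E\max_j(f_j-\mathbb Ef_j)\le L\sqrt{2K\log n}$ (Boucheron et al., 2013).
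* For probability measures $R,R_0$, the Donsker–Varadhan inequality gives $\int f\,dR\le\mathrm{KL}(R\|R_0)+\log\int e^f\,dR_0$.
* A ball of radius $t$ in $\mathbb R^j$ has volume at most $(2\pi et^2/j)^{j/2}$.

We also repeatedly use
$$\rho_{TV}\{\mathcal N(a,\sigma^2),\mathcal N(\tilde a,\sigma^2)\}\le|a-\tilde a|/\sigma. \tag{2}$$

### A.1 Lemmas

The first lemma replaces all possible ABC posteriors by a finite list that does not depend on $\mathbf y$ or $\theta_0$.

**Lemma 1.** *Let $N\ge2$, $0<\delta\le1/8$ and $s=\log(2N/\delta)$.*

*(a) For a rule of complexity $V$, there are probability measures $Q_1,\dots,Q_n\le e^s\Pi$, with $\log n\le CVs$, such that on $\mathcal A$ the law $Q_{\mathbf y}$ is within $2\delta$ in total variation of a convex combination of the $Q_j$.*

*(b) For rule (1) with fixed tolerance, and any $0<\gamma<1$, the same holds for $\mathbf y$ outside a set of $\nu$-measure at most $\gamma$, with*
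$$\log n\le\log N+Ck\{k+\log(1/(\gamma\delta))\}.$$

**Proof.** Let $Q_B$ be the law of the simulated $\beta$ given $\mathbf z\in B$. Then
$$Q_B\le\frac{\Pi}{\nu(B)},\qquad\rho_{TV}\{Q_B,Q_{\tilde B}\}\le\frac{\nu(B\triangle\tilde B)}{\nu(B)}. \tag{3}$$

(a) Take a $\delta^2/N$-net of the class under $\nu$. List $Q_B$ for those members with $\nu(B)\ge\delta/(2N)$, together with $\Pi$. By (3), each $Q_B$ with $B$ in the class and $\nu(B)\ge\delta/N$ is within $\delta$ of a listed measure. With $B_t=\{a_{\mathbf y}>t\}$,
$$Q_{\mathbf y}=\frac1{\alpha(\mathbf y)}\int_0^1\nu(B_t)\,Q_{B_t}\,dt.$$
On $\mathcal A$, the values of $t$ with $\nu(B_t)<\delta/N$ have total weight at most $\delta$. This proves (a).

(b) Identify subsets of $\mathbb R^k$ with their preimages under $\eta$. If $\varepsilon=0$, there are at most $N$ acceptance regions of measure at least $1/N$, and we list them all.

Otherwise take a maximal $\varepsilon/2$-separated set $\{w_i\}$ in $\mathbb R^k$. Let $D_i$ be its Voronoi cells, and let $D_i^+$ be the closed ball of radius $3\varepsilon/2$ about $w_i$. An acceptance ball centred in $D_i$ contains $D_i$ and is contained in $D_i^+$. By comparing volumes of balls of radii $\varepsilon/4$ and $7\varepsilon/4$, each point lies in at most $7^k$ of the $D_i^+$. Hence $\sum_i\nu(D_i^+)\le7^k$.

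Discard the cells with $\nu(D_i)<\gamma7^{-k}\nu(D_i^+)$. Their total measure is at most $\gamma$. At most $7^kN$ remaining cells have $\nu(D_i^+)\ge1/N$. For each, consider the acceptance balls centred in $D_i$ with measure at least $1/N$, and take a $\delta\gamma7^{-k}$-net of these under $\nu(\cdot\mid D_i^+)$. By (3), the nets approximate the corresponding posteriors within $\delta$. Each has size at most $\{C7^k/(\delta\gamma)\}^{C(k+1)}$. ∎

In Lemmas 2–4, Assumption 1 holds, $\theta_0$ is fixed, $\Gamma=\Gamma_{\theta_0}$ and $x\sim\mathcal N(0,\Gamma)$.

**Lemma 2.** *Let $Q\le e^s\Pi$ be a probability measure, with $s\ge1$. For every 1-Lipschitz $f$ and unit vector $u$,*
$$\int\Big(f-\int f\,d\Pi\Big)^2dQ\le\frac{Cs}p,\qquad\int(u'b)^2\,Q(db)\le\frac{Cs}p. \tag{4}$$
*Also $c\le\tau\le C$, and*
$$\Pi(\|b\|\le c)\le2^{-p},\qquad\Pi(\|b\|>R)\le2e^{-cpR^2}\quad(R\ge C). \tag{5}$$

**Proof.** We have $Q(|f-\int f\,d\Pi|>t)\le\min\{1,2e^{s-pt^2/K}\}$. Integrating against $2t\,dt$ gives the first bound in (4). The second follows because $\Pi$ has mean zero.

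Taking $Q=\Pi$ and summing over coordinates gives $\int\|b\|^2d\Pi\le C$. Concentration of $\|b\|$ then gives the second bound in (5). The first follows from the density bound and the volume of a ball. Thus $c\le\int\|b\|\,d\Pi\le C$, and the eigenvalue bounds on $\Gamma$ give the claim for $\tau$. ∎

**Lemma 3.** *Let $Q\le e^s\Pi$ be a probability measure, with $1\le s\le p$. The function*
$$D(x)=\rho_{TV}\{G_{Q,x},\mathcal N(0,\sigma^2+\tau^2)\}$$
*has expectation and Lipschitz constant at most $C\sqrt{s/p}$. This holds for any value $\sigma>0$, with $C$ depending on that value.*

**Proof.** The Lipschitz bound follows from (2) and (4).

Let $\phi_\sigma$ be the $\mathcal N(0,\sigma^2)$ density and $\dot\phi_\sigma$ its derivative. The density of $G_{Q,x}$ is $g_x(t)=\int\phi_\sigma(t-b'x)\,Q(db)$. Apply Cauchy–Schwarz and (4) to each directional derivative to get
$$\|\nabla_xg_x(t)\|^2\le\frac{Cs}p\int\dot\phi_\sigma(t-b'x)^2\,Q(db).$$
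Now $\int(1+t^2)\dot\phi_\sigma(t-a)^2dt\le C(1+a^2)$. Also $\mathbb E\int(b'x)^2dQ\le K\int\|b\|^2dQ\le C$, by (4) with $f=\|\cdot\|$. The Gaussian variance inequality therefore gives
$$\int(1+t^2)\operatorname{Var}g_x(t)\,dt\le Cs/p.$$
Cauchy–Schwarz in $t$ yields $\mathbb E\int|g_x(t)-\mathbb Eg_x(t)|\,dt\le C\sqrt{s/p}$.

Finally, $\mathbb Eg_x$ is the density of $\int\mathcal N(0,\sigma^2+\|\Gamma^{1/2}b\|^2)\,Q(db)$. Write $\mathcal N(0,\sigma^2+a^2)$ as the average of $\mathcal N(aZ,\sigma^2)$. By (2) and (4), the distance of this mixture from $\mathcal N(0,\sigma^2+\tau^2)$ is at most
$$\sigma^{-1}\int\big|\|\Gamma^{1/2}b\|-\tau\big|\,Q(db)\le C\sqrt{s/p}.\qquad∎$$

Define the concentration function
$$\Lambda_{Q,x}(\ell)=\sup_aQ\{b:|b'x-a|\le\ell\}.$$
As a function of $Q$, it is convex and 1-Lipschitz in total variation.

**Lemma 4.** *For any probability measure $Q$, any $\ell>0$ and any integer $1\le m<p$,*
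$$\mathbb E\,\Lambda_{Q,x}(\ell)^{m+1}\le(m+1)A^m,\qquad A=\sup_S\int\psi\Big(\frac{\ell}{\operatorname{dist}(\Gamma^{1/2}b,S)}\Big)Q(db).$$
*The supremum is over $m$-dimensional linear subspaces, and $\psi(\infty)=1$.*

**Proof.** Draw $b_0,\dots,b_m$ independently from $Q$ and independently of $x$. The expectation is at most the probability that all the $b_i'x$ lie in an interval of length $2\ell$. A union bound over the index of the smallest gives the upper bound
$$(m+1)\Pr\{0\le(b_i-b_0)'x\le2\ell\text{ for }1\le i\le m\}.$$
Given all the $b_j$ and the values $b_0'x,\dots,b_{i-1}'x$, the variable $b_i'x$ is normal with standard deviation
$$d_i=\operatorname{dist}\big(\Gamma^{1/2}b_i,\operatorname{span}\{\Gamma^{1/2}b_j:j<i\}\big).$$
It lies in a specified interval of length $2\ell$ with probability at most $\psi(\ell/d_i)$. The displayed probability is thus at most $\mathbb E\prod_{i=1}^m\psi(\ell/d_i)$. Integrate out $b_m,\dots,b_1$ in that order. Each step contributes a factor at most $A$. ∎

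The next lemma lets finite-valued summaries treat $\beta$ as observed.

**Lemma 5.** *Let Assumptions 1 and 2 hold. Fix $p$, draw $\theta_0$ from the prior, and let $T\to\infty$. Then $\rho_{TV}\{P_{\mathbf y},F_{\mathbf y}\}\to0$ in probability.*

*Suppose also that $\eta^*(\beta,x)$ takes finitely many values and is almost surely locally constant, and put $\eta=\eta^*(\hat\beta,x)$. Then $\Pr(\eta\ne\eta^*)\to0$ and $H(\eta)\to H(\eta^*)$. At each value of positive $\eta^*$-probability, the conditional law of $\beta$ given $\eta$ converges in total variation to that given $\eta^*$, and the conditional means converge.*

**Proof.** If $\tilde\beta$ is an exact posterior draw, then $(\tilde\beta,\mathbf y)$ has the law of $(\beta,\mathbf y)$. Both $\tilde\beta-\hat\beta$ and $\beta-\hat\beta$ therefore tend to zero in probability. By (2),
$$\mathbb E\rho_{TV}\{P_{\mathbf y},F_{\mathbf y}\}\le\mathbb E\min\{1,\|x\|\|\tilde\beta-\beta\|/\sigma\}\to0.$$
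Consistency and local constancy give $\Pr(\eta\ne\eta^*)\to0$. The remaining claims follow because there are finitely many values and $\mathbb E\|\beta\|^2<\infty$. ∎

### A.2 Theorem 1 and Corollary 1

**Part (i).** The bound is trivial if $s=\log(2N/\delta)>p$. Otherwise take the list from Lemma 1(a), and let $D_j$ be the function in Lemma 3 for $Q_j$. On $\mathcal A$, convexity bounds the distance in question by $2\delta+\max_jD_j(x)$. The Gaussian maximal inequality gives
$$\mathbb E\max_jD_j(x)\le C\sqrt{s/p}\,(1+\sqrt{\log n})\le Cs\sqrt{V/p}.$$
For the last assertion, let $p\to\infty$ and then $\delta\to0$.

**Part (ii).** Fix $\delta\le1/8$ with $1/\delta$ an integer. In Lemma 1(a), $s+\log n=o(p)$. Put $m=\lceil\delta^2p\rceil$, and let $S$ be any $m$-dimensional subspace.

By (4), the projection of $\Gamma^{1/2}b$ onto $S$ has squared norm with $\Pi$-mean at most $Cm/p$. Hence the $\sqrt K$-Lipschitz function $d(b)=\operatorname{dist}(\Gamma^{1/2}b,S)$ has $\Pi$-mean at least $\tau-C\sqrt{m/p}$. A second use of (4) gives, for large $p$,
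$$\int(\tau-d)_+\,dQ_j\le C\sqrt{(m+s)/p}\le C\delta.$$
Since $\psi$ is concave, with $\psi(0)=0$ and $\psi\le1$,
$$\psi(\ell/d)\le\psi(\ell/\tau)+(\tau-d)_+/\tau.$$
Thus Lemma 4 applies with $A\le\bar A:=\psi(\ell/\tau)+C\delta$. Markov's inequality gives
$$\Pr\{\Lambda_{Q_j,x}(\ell)>\bar A+\delta\}\le(m+1)\delta^{-1}(1-\delta)^m.$$
Indeed, the event is empty if $\bar A+\delta\ge1$, and otherwise $\bar A/(\bar A+\delta)\le1-\delta$.

Take a union bound over the $n=e^{o(p)}$ measures and the values of $\ell$ for which $\psi(\ell/\tau)\in\{\delta,2\delta,\dots,1-\delta\}$. Monotonicity extends the bound to every $\ell$, at a further cost of $\delta$. By Lemma 1, outside an event of probability tending to zero, on $\mathcal A$,
$$\Lambda_{Q_{\mathbf y},x}(\ell)\le\psi(\ell/\tau)+C\delta\qquad\text{for all }\ell>0. \tag{6}$$

The function $t\mapsto\mathcal N(t,\sigma^2)([a-h,a+h])$ takes values in $[0,1]$, and its upper level sets are intervals centred at $a$. Integrating (6) over these levels bounds its integral under the law of $b'x$ by its integral under $\mathcal N(a,\tau^2)$, plus $C\delta$. That is,
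$$G_{\mathbf y}([a-h,a+h])\le\psi(h/v)+C\delta$$
for all $a$ and $h$. Since $\delta$ is arbitrary, (ii) follows.

**Parts (iii) and (iv).** Take a list from Lemma 1 with $\delta=1/8$. Put
$$r=1+(s+\log n)/p,\qquad m=\lfloor p/2\rfloor\ge p/3.$$
Define $d(b)$ as above, and note that $\operatorname{dist}(b,\Gamma^{-1/2}S)\le\sqrt K\,d(b)$. For $w\le1\le R$, the set $\{\|b\|\le R,\ d(b)\le w\}$ lies in the product of an $m$-dimensional ball of radius $R$ and an orthogonal $(p-m)$-dimensional ball of radius $\sqrt Kw$. The density bound and (5) give, for $R\ge C$,
$$Q_j(d\le w)\le e^{rp}\big\{2e^{-cpR^2}+(CRw)^{p/2}\big\}.$$
Choose $R=C_1\sqrt r$ and then $w=e^{-C_2r}$, with constants large enough that the right side is at most $e^{-15r}/2$.

Put $\ell=we^{-15r}/2$. Since $\psi(t)\le t$, Lemma 4 holds with $A\le e^{-15r}$. Therefore
$$\Pr\{\max_j\Lambda_{Q_j,x}(\ell)>1/4\}\le e^{rp}\,4^{m+1}(m+1)\,e^{-5rp}\le e^{-p}.$$
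Outside this event, wherever the approximation in Lemma 1 holds, $Q_{\mathbf y}\{|b'x-\mu|\le\ell\}\le1/2$.

The test function $\exp\{-(t-\mu)^2/(2\sigma^2)\}$ takes values in $[0,1]$. Its mean under $\mathcal N(a,\sigma^2)$ is $2^{-1/2}\exp\{-(a-\mu)^2/(4\sigma^2)\}$. Hence
$$\rho_{TV}\{G_{\mathbf y},F_{\mathbf y}\}\ge2^{-3/2}\big(1-e^{-\ell^2/(4\sigma^2)}\big)\ge ce^{-Cr}.$$
Lemma 1(a) gives $r\le1+CV(\log N)/p$, which proves (iii).

For (iv), use Lemma 1(b) with $\gamma=1/p$. When $k\le\sqrt p$, this gives $r\le C+C(\log N)/p$. After averaging over $\theta_0$, the exceptional probability is at most $e^{-p}+1/p\le2/p$. ∎

**Corollary 1.** The function $w(t)=\phi_\sigma(t-\mu)/\phi_v(t-\mu)$ is bounded by $v/\sigma$, and its upper level sets are intervals centred at $\mu$. Its integral under $\mathcal N(\mu,v^2)$ is one. Part (ii) therefore gives $\int w\,dG_{\mathbf y}\le1+o_{\mathbb P}(1)$ on $\mathcal A$. By Jensen's inequality,
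$$\mathrm{KL}(F_{\mathbf y}\|G_{\mathbf y})\ge\mathrm{KL}\{F_{\mathbf y}\|\mathcal N(\mu,v^2)\}-\log\int w\,dG_{\mathbf y}.$$
The first term on the right is $\log(v/\sigma)-\tau^2/(2v^2)$. ∎

### A.3 Theorem 2

In parts (i) and (iii) we construct summaries from $(\beta,x)$. They are finite-valued and almost surely locally constant, so Lemma 5 transfers the conclusions to long series.

**Part (i).** Choose $\delta_p\to0$ with $\log(1/\delta_p)=o\{(\log N)/p\}$. Partition $\mathbb R^p$ into cubes of side $\delta_p/\sqrt p$. Give separate labels to the cubes meeting a ball about zero whose fixed radius is large enough for (5), and give one further label to the rest. Let the summary be the label of $\beta$.

By the volume bound there are at most $1+(C/\delta_p)^p=o(N)$ labels. Those with probability below $1/N$ have total probability $o(1)$, and so does the extra label. Given $\theta_0$ with any other label, an accepted $b$ is independent of $x$ and satisfies $\|b-\beta\|\le\delta_p$. By (2), the conditional mean of $\rho_{TV}\{G_{\mathbf y},F_{\mathbf y}\}$ is at most $\sqrt K\delta_p/\sigma$, which tends to zero.

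**Part (ii).** Put $\xi=\sqrt p\,\beta$, so that $\xi$ and $x$ are independent standard normal vectors. Let $\bar\xi=\mathbb E(\xi\mid\eta)$, and let $u$ be a unit vector in its direction, chosen arbitrarily if $\bar\xi=0$. Then
$$\sqrt p\,|\bar g_{\mathbf y}|=|\bar\xi'x|\le\tfrac12\|\bar\xi\|^2+\tfrac12(u'x)^2.$$
Apply the Donsker–Varadhan inequality conditionally on $\eta$, first to $\bar\xi'\xi$ and then to $\lambda(u'x)^2/2$, where $0<\lambda<1$. Writing $I$ for mutual information,
$$\tfrac12\mathbb E\|\bar\xi\|^2\le I(\xi;\eta),\qquad\tfrac\lambda2\mathbb E(u'x)^2\le I(x;\eta)-\tfrac12\log(1-\lambda).$$
Independence gives $I(\xi;\eta)+I(x;\eta)\le I(\xi,x;\eta)\le H(\eta)$. Hence
$$H(\eta)\ge\lambda\sqrt p\;\mathbb E|\bar g_{\mathbf y}|+\tfrac12\log(1-\lambda).$$
If $\bar g_{\mathbf y}-\mu\to0$ in probability, then $\bar g_{\mathbf y}$ converges in law to $\mathcal N(0,1)$. Fatou's lemma gives $\liminf\mathbb E|\bar g_{\mathbf y}|\ge\sqrt{2/\pi}$. Let $p\to\infty$ and then $\lambda\to1$.

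**Part (iii).** Fix $t>0$, and put
$$q=\Pr(Z>t),\qquad\gamma=\frac{\phi_1(t)^2}{2q(1-q)},\qquad h=-q\log q-(1-q)\log(1-q).$$
As $t\to\infty$, both $\gamma$ and $h$ are asymptotic to $qt^2/2$, so $h/\gamma\to1$. Define
$$n_0=\lfloor p^{3/4}\rfloor,\quad U=\sum_{i>n_0}\xi_ix_i,\quad\varsigma=\operatorname{sign}U,\quad J=\min\{n_0,\lfloor|U|/\gamma\rfloor\}.$$
The summary is
$$\eta^*=(\varsigma,J,\chi_1,\dots,\chi_J),\qquad\chi_i=1\{\xi_i+\varsigma x_i>\sqrt2\,t\}.$$

*Entropy.* Given the coordinates beyond $n_0$, the pairs $(\xi_i,\varsigma x_i)$, $i\le n_0$, are independent standard normal pairs. Also $\mathbb E|U|\le\sqrt{2p/\pi}$, by conditioning on $\xi$. Thus
$$H(\eta^*)\le\log\{2(n_0+1)\}+h\,\mathbb EJ\le O(\log p)+(h/\gamma)\sqrt{2p/\pi}. \tag{7}$$

*Mean.* For $i\le J$, the coordinate $\bar\xi_i$ equals $\phi_1(t)/(\sqrt2q)$ when $\chi_i=1$, and $-\phi_1(t)/\{\sqrt2(1-q)\}$ otherwise. Symmetry between $\xi_i$ and $\varsigma x_i$ gives
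$$\mathbb E(\bar\xi_i\varsigma x_i\mid\varsigma,J)=\mathbb E(\bar\xi_i^2\mid\varsigma,J)=\gamma.$$
All other coordinates of $\bar\xi$ vanish. For $i>n_0$, this is because $U$ is invariant under a common rotation of those coordinates of $\xi$ and $x$. Since $U=O_{\mathbb P}(\sqrt p)$, the cap on $J$ is inactive with probability tending to one. Therefore
$$\bar\xi'x=\varsigma J\gamma+O_{\mathbb P}(\sqrt{n_0})=U+o_{\mathbb P}(\sqrt p)=\xi'x+o_{\mathbb P}(\sqrt p).$$
This proves $\bar g_{\mathbf y}-\mu\to0$.

*Distribution.* Draw $\xi^*$ from the law of $\xi$ given $\eta^*$, conditionally independently of $(\theta_0,\mathbf y)$. Its first $n_0$ coordinates are conditionally independent, with variances bounded by a constant depending on $t$. Hence
$$\sum_{i\le n_0}(\xi_i^*-\bar\xi_i)x_i=O_{\mathbb P}(\sqrt{n_0}).$$
The remaining block of $\xi^*$ has a uniform direction, independent of $(\theta_0,\mathbf y)$. Its norm is $\sqrt p\{1+o_{\mathbb P}(1)\}$, because $\xi^*$ is marginally standard normal. The corresponding block of $x$ has norm of the same form.

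Represent that uniform direction as a normalized Gaussian vector. Then
$$p^{-1/2}x'\xi^*=\mu+Z+o_{\mathbb P}(1),$$
where $Z$ is standard normal and independent of $(\theta_0,\mathbf y)$. By (2) and bounded convergence, $\rho_{TV}\{G_{\mathbf y},\mathcal N(\mu,\sigma^2+1)\}\to0$ in probability.

Finally, let $t\to\infty$ slowly enough with $p$ that both convergences persist. Equation (7) and part (ii) give the entropy limit. Markov's inequality gives $\Pr(\mathcal A^c)\le H(\eta)/\log N$, which proves the last assertion. ∎

### A.4 Theorem 3

In this section and the next, $0<\delta<1$. We obtain errors and exceptional probabilities at most $C\delta$ relative to $F_{\mathbf y}$. Rescaling $\delta$ and applying Lemma 5 then gives the stated results. Define
$$u(\mathbf y,\mathbf z)=x(\mathbf y)'\{\hat\beta(\mathbf z)-\hat\beta(\mathbf y)\}.$$

**Lemma 6.** *Under Assumptions 1 and 2, there is $\lambda>0$, depending on $\delta$ but not on $p$, such that for large $p$ and long series, with probability at least $1-\delta$,*
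$$\nu\{\mathbf z:|u(\mathbf y,\mathbf z)|\le\delta,\ |u(\mathbf z,\mathbf y)|\le\delta\}\ge\lambda.$$

**Proof.** Let $\beta$ and $b$ be the coefficients generating $\mathbf y$ and $\mathbf z$. Since $\mathbb E\mu^2$ and $\mathbb E\|\beta\|^2$ are bounded, we can choose $M$ so that $|\mu|,\|\beta\|\le M$ with probability at least $1-\delta/2$.

Apply Lemma 3 with $Q=\Pi$ and with $\sigma$ replaced by a fixed $\sigma_1\le1$. This gives
$$\Pi\{|b'x-\mu|\le\delta/2\}\ge\mathcal N(0,\tau^2+\sigma_1^2)\big([\mu-\delta/4,\mu+\delta/4]\big)-\Pr(\sigma_1|Z|>\delta/4)-o_{\mathbb P}(1).$$
For $|\mu|\le M$, the first term on the right is bounded below uniformly in $\sigma_1\le1$. Choose $\sigma_1$ so that the second is at most half this bound. By (5), we may also require $\|b\|\le C$ at a cost $o(1)$.

Given the parameter generating $\mathbf z$, the variable $x(\mathbf z)'(\beta-b)$ is centred normal with variance at most $K(M+C)^2$. Its absolute value is at most $\delta/2$ with probability bounded below. This proves the claim with the true coefficients in place of their estimates, and $\delta/2$ in place of $\delta$. For fixed $p$, substituting the estimates changes both quantities by $o_{\mathbb P}(1)$ as $T\to\infty$. ∎

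**Part (i).** Put $L=\lceil8/(\lambda\delta)\rceil$. Label each data set by an element of $\{1,\dots,L\}$, according to which of $L$ intervals of equal $\nu$-probability contains the first coordinate of its state. Define vectors in $\mathbb R^{p+1}$ by
$$f(\mathbf z)=\big(x(\mathbf z),\,-\hat\beta(\mathbf z)'x(\mathbf z)\big),\qquad e(\mathbf z)=\big(\hat\beta(\mathbf z),\,1\big).$$
Then $u(\mathbf y,\mathbf z)=f(\mathbf y)'e(\mathbf z)$.

Form a vector with one block for each ordered pair $(i,j)$ of distinct labels. The block equals $f\otimes f$ if the data set has label $i$, equals $-e\otimes e$ if it has label $j$, and is zero otherwise. For data sets with different labels, these vectors have inner product
$$-u(\mathbf y,\mathbf z)^2-u(\mathbf z,\mathbf y)^2.$$

We now use the standard device of padding vectors to a common norm. Choose $R$ so that the norm exceeds $R$ with $\nu$-probability at most $1/L$, and call the other data sets *regular*. Append $L$ zero coordinates. For a regular data set, change the one indexed by its label so that the total norm is $R$. This defines $\eta$, of dimension at most $L^2(p+1)^2$.

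For regular data sets with different labels,
$$\|\eta(\mathbf y)-\eta(\mathbf z)\|^2=2R^2+2u(\mathbf y,\mathbf z)^2+2u(\mathbf z,\mathbf y)^2.$$
Take $\varepsilon^2=2R^2+4\delta^2$. Such a pair is accepted whenever it satisfies both inequalities in Lemma 6, and only if $|u(\mathbf y,\mathbf z)|\le2\delta$.

The pseudo-data that are irregular or share the label of $\mathbf y$ have measure at most $2/L$. For regular $\mathbf y$ satisfying Lemma 6, it follows that $\alpha(\mathbf y)\ge\lambda-2/L\ge\lambda/2$. These exceptional pseudo-data make up at most $4/(L\lambda)\le\delta/2$ of the accepted mass.

For fixed $p$, $u(\mathbf y,\mathbf z)-(b'x-\mu)\to0$ in probability as $T\to\infty$. Thus, for long series, with probability at least $1-3\delta$,
$$\alpha(\mathbf y)\ge\lambda/2,\qquad Q_{\mathbf y}\{|b'x-\mu|>3\delta\}\le\delta.$$
By (2), $\rho_{TV}\{G_{\mathbf y},F_{\mathbf y}\}\le\delta+3\delta/\sigma$.

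**Part (ii).** Form four vectors, each with one block for every pair of labels $i<j$. In the four vectors, the entries of that block for labels $i$ and $j$ are respectively
$$(f,e),\qquad(f,-e),\qquad(e,f),\qquad(-e,f).$$
The block is zero for every other label. For data sets with different labels, the four inner products are $\pm u(\mathbf y,\mathbf z)$ and $\pm u(\mathbf z,\mathbf y)$, in some order.

Pad each vector to norm $R$ as before, choosing $R$ so that all four can be padded outside a set of measure $1/L$. The total dimension is at most $2L^2(p+1)$. For regular data sets with different labels, the largest of the four squared distances is
$$2R^2+2\max\{|u(\mathbf y,\mathbf z)|,|u(\mathbf z,\mathbf y)|\}.$$
Take $\varepsilon^2=2R^2+2\delta$, and conclude as in part (i).

**Part (iii).** Use $\eta(\mathbf z)=\hat\beta(\mathbf z)'x(\mathbf z)$ and tolerance $\delta$. Given the simulated parameter, $b'x(\mathbf z)$ is centred normal. By (5), its variance lies in $[c,C]$ with probability tending to one. When $|\mu|\le M$, it therefore falls within $\delta/2$ of $\mu$ with probability bounded below independently of $p$.

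For long series, consistency now gives two conclusions outside an event of probability $C\delta$. First, $\alpha(\mathbf y)$ is bounded below independently of $p$. Second, all but a fraction $\delta$ of accepted draws satisfy $|b'x(\mathbf z)-\mu|\le2\delta$. The next pseudo-observation has conditional law $\mathcal N(b'x(\mathbf z),\sigma^2)$, so (2) completes the proof. ∎

### A.5 Theorem 4

We use Kronecker substitution, which packs several integer products into one.

With probability tending to one, $\|x(\mathbf y)\|\le p$, and we work on this event. Let $X$ and $B(\mathbf z)$ be the integer vectors obtained by rounding $p^2x(\mathbf y)$ and $p^2\hat\beta(\mathbf z)$ towards zero. Set $B(\mathbf z)=0$ when $\|\hat\beta(\mathbf z)\|>p$. All entries are at most $p^3$ in absolute value. When $\|\hat\beta(\mathbf z)\|\le p$,
$$|p^{-4}X'B(\mathbf z)-x'\hat\beta(\mathbf z)|\le2p^{-1/2}. \tag{8}$$

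Pad with zeros and split each vector into $J=\lceil p/k\rceil$ blocks of length $k$. With $D=2p^7+1$, define vectors in $\mathbb Z^k$ by
$$w(\mathbf y)=\sum_{i=1}^JD^iX^{(i)},\qquad\zeta(\mathbf z)=\sum_{j=1}^JD^{J-j}B^{(j)}(\mathbf z).$$
Then
$$w'\zeta=\sum_{l=1}^{2J-1}c_lD^l,\qquad|c_l|\le p^7,\qquad c_J=X'B.$$
An expansion in base $D$ with these digits is unique. Thus $w'\zeta$ takes at most $D^{2J}$ values, and each value determines $X'B$.

Call a value *good* if its digit $c_J$ satisfies $|p^{-4}c_J-x'\hat\beta(\mathbf y)|\le2\delta$. For large $p$ and long series, (5) and (8) show that good values have total $\nu$-probability at least $\lambda/2$ on the event in Lemma 6. Accept exactly when $w'\zeta(\mathbf z)$ equals the most probable good value, taking the smallest in case of a tie. If $\|x\|>p$, or if no good value has positive probability, accept everything. On the event under consideration,
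$$\alpha(\mathbf y)\ge\tfrac12\lambda D^{-2J}\ge p^{-Cp/k}$$
for large $p$. The acceptance regions are preimages under $\zeta$ of zero sets of affine functions on $\mathbb R^k$, so their VC dimension is at most $k+1$.

The lower bound on $\alpha(\mathbf y)$ is at least $e^{-Cp\log p}$ and does not depend on $T$. By (5), the event $\|\hat\beta(\mathbf z)\|>p$ has probability at most $2e^{-cp^3}+o(1)$ as $T\to\infty$. For large $p$ and long series, it is therefore negligible among accepted draws. For the same reason, estimation errors are negligible when $T$ is large enough.

Using (8), we obtain $Q_{\mathbf y}\{|b'x-\mu|>4\delta\}\le\delta$ with probability at least $1-C\delta$. Inequality (2) completes the proof. ∎

### A.6 The Assumptions in the Two Examples

In Example 1, Assumption 1 holds with $K=2$, by Gaussian concentration. In both examples the law of $(\theta,x)$ does not depend on $T$, and least squares is consistent for fixed $p$. This gives Assumption 2.

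For Example 2, put $f_\beta(\omega)=\sum_j\beta_je^{ij\omega}$. The restriction $\|f_\beta\|_\infty\le1/2$ and the maximum principle imply that the autoregression is causal. This gives part 1 of Assumption 1. The eigenvalues of $\Gamma_\theta$ lie between the extremes of $\sigma^2|1-f_\beta|^{-2}$, and hence in $[4\sigma^2/9,4\sigma^2]$. This gives part 2.

The restriction defines a symmetric convex set, so $\Pi$ has mean zero. An isotropic Gaussian law conditioned on a convex set is a 1-Lipschitz image of that law (Caffarelli, 2000). The concentration inequality in part 3 follows.

It remains to bound the density. Bernstein's inequality states that $\|df_\beta/d\omega\|_\infty\le p\|f_\beta\|_\infty$. It implies that $\|f_\beta\|_\infty$ is at most twice the maximum of $|f_\beta|$ over $7p$ equally spaced frequencies. The restriction therefore holds if the real and imaginary parts at those frequencies are all at most $1/6$ in absolute value.

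Under $\mathcal N(0,I_p/p)$, these are $14p$ jointly normal centred variables with variances at most one. By the inequality of Šidák (1967), the probability that all lie in $[-1/6,1/6]$ is at least the product of the individual probabilities, and hence at least $\psi(1/6)^{14p}$. The density of $\Pi$ is thus at most
$$\{p/(2\pi)\}^{p/2}\,\psi(1/6)^{-14p}\le(Kp)^{p/2}$$
for a sufficiently large constant $K$. ∎
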